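\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathcal P_1}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large\bf Regularity of solutions to non-coercive first order\\ Mean Field Games with analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider first order Mean Field Games with regularizing couplings and Hamiltonian $\frac12|B(x)^Tp|^2$, where the matrix $B$ may degenerate in an arbitrary way. The matrix and the costs are bounded in $C^2$, the matrix and the running cost are analytic, and the initial density is bounded with compact support. We prove that weak solutions exist and that, for each of them and for positive times, the value function is a classical solution near the support of the population. The density is given by an explicit formula and inherits the $L^1$ modulus of continuity of the data. In particular, it has bounded variation at every positive time if the initial density has bounded variation and the terminal cost is locally $C^{2,1}$. If the terminal cost is analytic and the initial density is Lipschitz continuous, the variation stays bounded up to the initial time. Examples show that the density can have jumps, and that its variation can be infinite when $B$ is only $C^\infty$.
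\end{abstract}

\section{Introduction}

This paper is concerned with the Mean Field Game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{lll}
(i)&-\partial_t u+H(x,Du)=F(x,t,m)&\quad\text{in }\R^d\times(0,T),\\
(ii)&\partial_t m-\diver(m\,\partial_pH(x,Du))=0&\quad\text{in }\R^d\times(0,T),\\
(iii)&m(0)=m_0,\quad u(x,T)=G(x,m(T))&\quad\text{in }\R^d,
\end{array}\right.
\end{equation}
where
\[
H(x,p)=\tfrac12|B(x)^Tp|^2,\qquad \partial_pH(x,p)=B(x)B(x)^Tp,
\]
and $B(x)$ is a $d\times k$ matrix. We impose no rank, bracket or structure condition on $B$, so $H$ is in general not coercive. In the underlying game, a player who is at $x$ at time $t$ chooses $\alpha\in L^2([t,T];\R^k)$, moves according to
\begin{equation}\label{dyn}
\gamma'(s)=B(\gamma(s))\alpha(s),\qquad \gamma(t)=x,
\end{equation}
and pays
\begin{equation}\label{cost}
J_t(x,\alpha)=\int_t^T\Big[\tfrac12|\alpha(s)|^2+f(\gamma(s),s)\Big]ds+g(\gamma(T)),
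\end{equation}
with $f=F(\cdot,\cdot,m)$ and $g=G(\cdot,m(T))$.

MFG theory originates in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}; the case $B=I$ of \eqref{MFG} is treated in \cite[Sect.~4]{C}. Our starting point is the note \cite{MMMT1} by Mannucci, Marchi, Mariconda and Tchou, where $B$ is a triangular analytic matrix whose $i$-th row depends only on $x_1,\dots,x_{i-1}$, $F$ is analytic and $G$ is $C^2$. Its main theorem states that \eqref{MFG} has a solution with $u$ Lipschitz continuous and $m$ bounded, and that $m$ is the push-forward of $m_0$ by the characteristic flow. Existence and representation results were later obtained without analyticity for Grushin dynamics \cite{MMMT2}, for Heisenberg dynamics \cite{MMT} and for control on the acceleration \cite{AMMT}. See also \cite{GS,BN} for Lagrangian equilibria of control-affine systems and \cite{CCS} for $C^{1,1}$ Hamiltonians. As far as we know, the estimates available for the density in this setting are $L^p$ bounds. Finer results, such as \cite{GM,CMP}, concern local couplings and rely on their strict monotonicity, which has no counterpart here.

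Our aim is to strengthen the conclusion of the theorem of \cite{MMMT1}, for a larger class of data. We show that the population never meets the singularities of $u$ after the initial time, we compute $m$, and we prove that the regularity of $m_0$ propagates up to bounded variation. There are two difficulties.

The first is that the velocity of a player does not determine the costate. Thus the argument of \cite[Sect.~4.3]{C}, which gives a Lipschitz inverse of the flow when $B=I$, is not available. In \cite{MMMT1} analyticity is used to exclude the branching of optimal trajectories. We make this idea quantitative (Proposition~\ref{prop:short}) by combining it with an exchange of arcs in the spirit of Mather's shortening lemma \cite{Ma}. A related qualitative property of analytic sub-Riemannian distances is in \cite[Prop.~6]{BR}.

The second difficulty is present also for $B=I$. Each shock of $u$ opens a vacuum, at whose boundary $m$ may jump, and there may be infinitely many shocks. We bound the total mass lying near the vacuum (Proposition~\ref{prop:layer}), by showing that a player who ends close to it must start where a second difference quotient of $u(\cdot,0)$ is large. Such points are rare by the maximal inequality. Bounds on the set where a convex function is almost singular play a similar role in optimal transport \cite{CDM}.

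\medskip
\noindent\underline{Notations and Assumptions}. $\PP$ is the set of probability measures on $\R^d$ with finite first moment, with the Kantorovich--Rubinstein distance. We identify a measure with its density, write $\sharp$ for the push-forward, and set $\BB_R=\{|x|\le R\}$. The symbol $D$ stands for derivatives in space. A function is analytic on a closed set if it extends analytically near each of its points. We use the following hypotheses.
\begin{itemize}
\item[(H1)] $B\in C^2(\R^d;\R^{d\times k})$ and $\|B\|_{C^2}\le M$.
\item[(H2)] $F$ is continuous on $\R^d\times[0,T]\times C([0,T],\PP)$ and $G$ is continuous on $\R^d\times\PP$. Both are $C^2$ in $x$, $D^2F(\cdot,\cdot,m)$ is continuous for each $m$, and $\|F(\cdot,t,m)\|_{C^2}\le M$, $\|G(\cdot,\mu)\|_{C^2}\le M$ for all $t,m,\mu$.
\item[(H3)] One of the following holds:
\begin{itemize}
\item[(a)] $B$ is analytic, and either $F(\cdot,\cdot,m)$ is analytic on $\R^d\times[0,T]$ for every $m$, or
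\begin{equation}\label{conv}
F(x,t,m)=V\big(x,t,(\vartheta\star m(t))(x)\big)\quad\text{with $V$ and $\vartheta$ analytic;}
\end{equation}
\item[(b)] $B(x)B(x)^T$ is positive definite for every $x$.
\end{itemize}
\item[(H4)] $m_0$ is a bounded probability density with compact support.
\end{itemize}

\begin{example}
The data of \cite{MMMT1}, including its Grushin and Heisenberg type examples, satisfy (H1), (H2), (H3)-(a) and (H4); the continuity of $F$ in $m$ is implicit there. The coupling \eqref{conv}, with convolution in space only, is in general not analytic in $t$ for a given curve $m$. We shall see that it becomes analytic at an equilibrium.
\end{example}

We keep the notion of solution used in \cite{MMMT1}.

\begin{definition}\label{def}
A solution of \eqref{MFG} is a pair $u\in W^{1,\infty}(\R^d\times[0,T])$, $m\in C([0,T],\PP)\cap L^\infty(\R^d\times[0,T])$ which satisfies (i) in the viscosity sense, (ii) in the sense of distributions, and (iii).
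\end{definition}

Given $f$ and $g$, let $K_t$ be the set of positions at time $t$ of all the optimal trajectories that start at time $0$, from any point of $\R^d$. This set is closed, and its complement is the vacuum mentioned above. We measure regularity by
\[
\varpi(n,r)=\sup_{|h|\le r}\|n(\cdot+h)-n\|_{L^1(\R^d)}
\]
and by
\[
\omega_R(r)=r+\sup\big\{|D^2B(x)-D^2B(y)|+|D^2f(x,s)-D^2f(y,s)|+|D^2g(x)-D^2g(y)|\big\},
\]
where the supremum is over $x,y\in\BB_R$ with $|x-y|\le r$ and $s\in[0,T]$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (H1)--(H4). Then \eqref{MFG} has a solution. For every solution $(u,m)$ there are constants $C,R$ and an odd integer $N$, with $N=1$ in case (H3)-(b), such that the following holds for all $t\in(0,T]$ and $r>0$.
\begin{enumerate}
\item $\supp m(t)\subset K_t$. The functions $u$ and $Du$ are $C^1$ in a neighbourhood of $\{(y,s):0<s\le T,\ y\in K_s\}$ in $\R^d\times(0,T]$, and $|D^2u(\cdot,t)|\le Ct^{-N}$ on $\supp m(t)$.
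\item $m(t)=\Phi(\cdot,t)\sharp m_0$, where for a.e.\ $x$ the curve $\Phi(x,\cdot)$ is the unique optimal trajectory from $x$ and solves
\begin{equation}\label{flow}
\gamma'(s)=-B(\gamma(s))B(\gamma(s))^TDu(\gamma(s),s)\quad\text{for every }s\in(0,T].
\end{equation}
The map $\Phi(\cdot,t)$ has a left inverse $\Psi_t$, which is $C^1$ near $K_t$ and $Ct^{-N}$-Lipschitz on $\supp m(t)$, and
\begin{equation}\label{formula}
m(t)=(m_0\circ\Psi_t)\,|\det D\Psi_t|\,\mathbf 1_{K_t}.
\end{equation}
\item The mass that $m(t)$ gives to $\{y:\dist(y,\R^d\setminus K_t)<r\}$ is at most $Ct^{-N}\omega_R(r)$.
\item $\varpi(m(t),r)\le Ct^{-(d+1)N}\big(\varpi(m_0,r)+\omega_R(r)\big)$.
\item Suppose that $m_0\in BV(\R^d)$ and that $D^2B$, $D^2f$, $D^2g$ are locally Lipschitz in $x$, uniformly in time; in case (H3)-(a) the latter is a condition on $G$ only. Then $m(t)\in BV(\R^d)$, and $m\in BV(\R^d\times(\tau,T))$ for all $\tau\in(0,T)$. If $m_0$ is Lipschitz continuous, $Dm(t)$ has no Cantor part.
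\end{enumerate}
\end{theorem}

Points 1--4 need nothing beyond the hypotheses of \cite{MMMT1}. In the coercive case (H3)-(b), Points 1 and 2 are essentially classical (see \cite[Ch.~6]{CS} and \cite{C}), whereas Points 3--5 seem to be new even for $B=I$. When the terminal cost is analytic too, we reach the initial time.

\begin{theorem}\label{thm:an}
Assume (H1), (H2), (H3)-(a) and (H4). Let $G(\cdot,\mu)$ be analytic for every $\mu$ and let $m_0$ be Lipschitz continuous. Then every solution satisfies
\[
\sup_{0\le t\le T}\|m(t)\|_{BV(\R^d)}<\infty,\qquad m\in BV(\R^d\times(0,T)).
\]
Moreover, in each cylinder $\{|x|<R\}\times(0,T)$, $u$ is analytic outside a relatively closed set which is a finite union of analytic manifolds of dimension at most $d$. If $m_0\in C^1$, then $(u,m)$ is a classical solution outside this set.
\end{theorem}

The last statement describes what survives without (H3) or (H4).

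\begin{theorem}\label{thm:rest}
Assume (H1) and (H2).
\begin{enumerate}
\item Under (H4), every solution satisfies at $t=T$ formula \eqref{formula} and Points 3 and 4 of Theorem~\ref{thm:main}. Hence $m(T)\in BV(\R^d)$ under the conditions of Point 5. On the other hand, there are $C^\infty$ data, with $d=2$, $B=\mathrm{diag}(1,h(x_1))$ and $F=0$, whose solution has $m(t)\notin BV(\R^2)$ for some $t\in(0,T)$.
\item Under (H3), let $m_0$ be any probability measure with compact support. Then there is a pair $(u,m)$ which satisfies Point 1 of Theorem~\ref{thm:main} and all of Definition~\ref{def} except the boundedness of $m$. For $0<\tau\le t$, $m(t)$ is the push-forward of $m(\tau)$ by the flow of \eqref{flow}. If $m_0$ vanishes on Lipschitz hypersurfaces, then $m(t)=\Phi(\cdot,t)\sharp m_0$.
\end{enumerate}
\end{theorem}

The examples in the Appendix show that $m(t)$ can have jumps when $B,F,G$ are analytic and $m_0$ is smooth, that $C^{2,1}$ cannot be replaced by $C^{2,\theta}$ with $\theta<1$ in Point 5, that $G\in C^\infty$ is not enough in Theorem~\ref{thm:an}, and that $N$ can be arbitrarily large. We do not treat the unbounded coefficients or the drifts of \cite{MMT,AMMT}.

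Section~\ref{sec:HJ} deals with the Hamilton--Jacobi equation and contains the two main estimates. Section~\ref{sec:CE} applies them to the continuity equation, and the theorems are proved in Section~\ref{sec:proof}.

\section{The Hamilton--Jacobi equation}\label{sec:HJ}

In this section and in the next one, (H1) is in force and the costs $f,g$ are fixed, with $f,Df,D^2f$ continuous and $\|f(\cdot,t)\|_{C^2},\|g\|_{C^2}\le M$. We study the value function $u(x,t)=\inf_\alpha J_t(x,\alpha)$ and the problem
\begin{equation}\label{HJ}
-\partial_tu+H(x,Du)=f\quad\text{in }\R^d\times(0,T),\qquad u(\cdot,T)=g.
\end{equation}
Where it is stated, we also assume that
\begin{equation}\tag{A}\label{A}
\text{$B$ and $f$ are analytic, or $BB^T$ is everywhere positive definite.}
\end{equation}
The letters $C,c$ denote positive constants which may change from line to line and never depend on $t$.

\subsection{Characteristics}

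The facts in this subsection are standard, and their constants depend only on $d,k,M,T$. Let $B_j$ be the columns of $B$. To a solution of \eqref{dyn} we associate the adjoint arc
\begin{equation}\label{adj}
-q'=\sum_j\alpha_j\,DB_j(\gamma)^Tq+Df(\gamma,s),\qquad q(T)=Dg(\gamma(T)).
\end{equation}
Linearizing \eqref{dyn} and integrating by parts against $q$, one finds that $J_t$ is $C^1$ on $\R^d\times L^2$, with
\begin{equation}\label{grad}
D_xJ_t=q(t),\qquad D_\alpha J_t=\alpha+B(\gamma)^Tq.
\end{equation}
By Gronwall's lemma, on each set $\R^d\times\{\|\alpha\|_{L^2}\le a\}$ the arc $q$ is bounded and $(x,\alpha)\mapsto(\gamma,q)$ is Lipschitz continuous for the uniform norm. Hence the gradient of $J_t$ is bounded and Lipschitz continuous on this set, with constants that depend on $a$ but not on $t$.

Let $(X,Q)(z,\cdot)$ solve
\begin{equation}\label{ham}
X'=-\partial_pH(X,Q),\qquad Q'=\partial_xH(X,Q)-Df(X,s),
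\end{equation}
with $X(z,T)=z$ and $Q(z,T)=Dg(z)$. Set
\[
A=-B(X)^TQ,\qquad S(z,t)=J_t\big(X(z,t),A(z,\cdot)\big).
\]
Along any solution of \eqref{ham} we have $(\frac12|A|^2)'=Df\cdot BA$ and $|Q'|\le C(|A||Q|+1)$. Therefore all solutions of \eqref{ham} exist on $[0,T]$, and
\begin{equation}\label{bounds}
|X(z,s)-z|\le C_0,\qquad |A|+|Q|\le C.
\end{equation}
The functions $X,Q,S$ are $C^1$, and Gronwall's lemma gives
\begin{equation}\label{bilip}
c|z-\tilde z|\le|X(z,s)-X(\tilde z,s)|+|Q(z,s)-Q(\tilde z,s)|\le C|z-\tilde z|.
\end{equation}
The adjoint arc of the control $A(z,\cdot)$ is $Q(z,\cdot)$. So $D_\alpha J_t$ vanishes at this control, and
\begin{equation}\label{dS}
DS(z,t)=DX(z,t)^TQ(z,t).
\end{equation}

\begin{lemma}\label{lem:basic}
The function $u$ is the unique bounded Lipschitz viscosity solution of \eqref{HJ}. Moreover:
\begin{enumerate}
\item $u(x,t)=\min\{S(z,t):X(z,t)=x\}$. If $\ZZ(x,t)$ is the set of minimizers, the optimal controls from $(x,t)$ are the $A(z,\cdot)$ with $z\in\ZZ(x,t)$.
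\item There is $\Lambda$ such that, for all $y,z\in\R^d$ and $t\in[0,T]$,
\begin{equation}\label{parab}
u(y,t)\le S(z,t)+Q(z,t)\cdot(y-X(z,t))+\Lambda|y-X(z,t)|^2.
\end{equation}
In particular $u(\cdot,t)$ is semiconcave, with $D^2u\le2\Lambda I$.
\item If $u(\cdot,t)$ is differentiable at $x$, then $\ZZ(x,t)$ is a single point $z$ and $Du(x,t)=Q(z,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Minimizing sequences are bounded in $L^2$, and weak convergence of controls implies uniform convergence of trajectories. Hence optimal controls exist. They satisfy $D_\alpha J_t=0$, which turns \eqref{dyn}, \eqref{adj} into \eqref{ham}. This proves Point 1. Point 2 follows from $u(y,t)\le J_t(y,A(z,\cdot))$ and \eqref{grad}. Point 3 follows from \eqref{parab} and \eqref{bilip}. By \eqref{bounds}, the controls may be restricted to a large ball of $\R^k$, which does not change $H$ for $p$ in a given bounded set. The first assertion is then classical \cite[Ch.~III]{BCD}.
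\end{proof}

The multifunction $\ZZ$ is locally bounded and has closed graph. With this notation
\[
K_T=\{z:S(z,0)=u(X(z,0),0)\},\qquad K_t=X(K_T,t),
\]
and these sets are closed by \eqref{bounds}.

\subsection{Regularity along optimal trajectories}

We first show that two different characteristics can be told apart on any initial time interval.

\begin{lemma}\label{lem:obs}
Assume \eqref{A}. For every $R$ there are $c>0$ and an integer $\nu\ge0$ such that
\[
|X(z,t)-X(\tilde z,t)|+\|A(z,\cdot)-A(\tilde z,\cdot)\|_{L^2(0,t)}\ge c\,t^{\nu+1/2}|z-\tilde z|
\]
for all $z,\tilde z\in\BB_R$ and $t\in(0,T]$. If $BB^T$ is positive definite, one can take $\nu=0$.
\end{lemma}

\begin{proof}
For $z\ne\tilde z$ let
\[
(\xi,\eta,\beta)=\frac{(X,Q,A)(z,\cdot)-(X,Q,A)(\tilde z,\cdot)}{|z-\tilde z|}.
\]
Since $X'=B(X)A$, we have
\begin{equation}\label{xi}
|\xi(T)|=1,\qquad|\xi'|\le C(|\xi|+|\beta|)\quad\text{on }[0,T].
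\end{equation}
Consequently
\begin{equation}\label{xi2}
\sup_{[0,t]}|\xi|\le C\big(|\xi(t)|+\|\beta\|_{L^2(0,t)}\big).
\end{equation}

If $BB^T$ is positive definite, then $|\eta|\le C(|\xi|+|\beta|)$, and \eqref{bilip} gives $|\xi|+|\beta|\ge c$ on $[0,T]$. We conclude by taking the $L^2(0,t)$ norm and using \eqref{xi2}.

Now let $B$ and $f$ be analytic. The solution of \eqref{ham} with terminal value $(z,p)$ is analytic in $(s,z,p)$. It thus has a bounded holomorphic extension to a complex neighbourhood of any compact convex subset of $[0,T]\times\R^{2d}$, and so has the corresponding control. By the Cauchy estimates and the Lipschitz continuity of $Dg$, all the pairs $(\xi,\beta)$ are holomorphic and uniformly bounded on a fixed connected complex neighbourhood of $[0,T]$. We claim that for some $\nu$ and $c>0$ all of them satisfy
\begin{equation}\label{jet}
|\xi(0)|+\sum_{j=0}^\nu|\beta^{(j)}(0)|\ge c.
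\end{equation}
Otherwise, for each $n$ some pair violates \eqref{jet} with $\nu=n$ and $c=1/n$. By Montel's theorem a subsequence converges to a holomorphic pair which satisfies \eqref{xi}, $\xi(0)=0$ and $\beta^{(j)}(0)=0$ for all $j$. Then $\beta\equiv0$, so $\xi\equiv0$ by Gronwall's lemma. This contradicts $|\xi(T)|=1$.

Taylor's formula and the equivalence of norms on polynomials of degree at most $\nu$ give
\[
\|\beta\|_{L^2(0,t)}\ge c\,t^{1/2}\sum_{j=0}^\nu t^j|\beta^{(j)}(0)|-Ct^{\nu+3/2}.
\]
With \eqref{jet}, this yields $|\xi(0)|+\|\beta\|_{L^2(0,t)}\ge c\,t^{\nu+1/2}$ for $t\le t_0$, where $t_0>0$ does not depend on the pair. The left-hand side is nondecreasing in $t$, so the inequality holds on $(0,T]$ with a smaller $c$. We conclude by \eqref{xi2}.
\end{proof}

In the next proposition only one of the two trajectories has to be optimal from time $0$.

\begin{proposition}\label{prop:short}
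Assume \eqref{A}. For every $R$ there are $C$ and an odd integer $N$, with $N=1$ if $BB^T$ is positive definite, with the following property. Let $t\in(0,T]$, $z\in K_T$, $y=X(z,t)\in\BB_R$, $\tilde y\in\BB_R$ and $\tilde z\in\ZZ(\tilde y,t)$. Then
\begin{equation}\label{short}
|z-\tilde z|\le Ct^{-N}|y-\tilde y|.
\end{equation}
In particular $\ZZ(y,t)=\{z\}$.
\end{proposition}

\begin{proof}
Set $\eps=|y-\tilde y|$, $\delta=|z-\tilde z|$, $x=X(z,0)$, $\alpha=A(z,\cdot)$ and $\tilde\alpha=A(\tilde z,\cdot)$. By \eqref{bilip}, $\eps+\|\alpha-\tilde\alpha\|_\infty\le C\delta$. Let $\bar\alpha$ be equal to $\alpha$ on $[0,t]$ and to $\tilde\alpha$ on $(t,T]$. Since $\alpha$ is optimal from $(x,0)$ and $\tilde\alpha$ is optimal from $(\tilde y,t)$,
\begin{align*}
J_0(x,\bar\alpha)-u(x,0)&=J_t(y,\tilde\alpha)-J_t(y,\alpha)\\
&\le\big[J_t(y,\tilde\alpha)-J_t(\tilde y,\tilde\alpha)\big]-\big[J_t(y,\alpha)-J_t(\tilde y,\alpha)\big]\le C\eps\delta.
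\end{align*}
The last inequality holds because $D_xJ_t$ is Lipschitz continuous in the control.

Let $e=D_\alpha J_0(x,\bar\alpha)$. Let $\Lambda_1$ be a bound and a Lipschitz constant for $D_\alpha J_0$ on the controls with norm at most $\sqrt T\|A\|_\infty+1$. Then
\[
u(x,0)\le J_0(x,\bar\alpha-e/\Lambda_1)\le J_0(x,\bar\alpha)-\frac{\|e\|^2_{L^2}}{2\Lambda_1},
\]
so that $\|e\|_{L^2}\le C\sqrt{\eps\delta}$.

Let $\bar\gamma$ and $\bar q$ be the trajectory and the adjoint arc of $(x,\bar\alpha)$. By \eqref{grad}, $\bar\alpha=-B(\bar\gamma)^T\bar q+e$. As $\bar q$ is bounded, $(\bar\gamma,\bar q)$ solves \eqref{ham} on the whole of $[0,T]$ up to an error bounded by $C|e(s)|$. On $[t,T]$ the curves $\bar\gamma$ and $X(\tilde z,\cdot)$ have the same control, and they start from $y$ and $\tilde y$. Hence $|\bar\gamma(T)-\tilde z|+|\bar q(T)-Dg(\tilde z)|\le C\eps$. Gronwall's lemma, applied backwards from $T$, gives
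\[
\sup_{[0,T]}\big(|\bar\gamma-X(\tilde z,\cdot)|+|\bar q-Q(\tilde z,\cdot)|\big)\le C(\eps+\|e\|_{L^2}).
\]
It follows that
\[
\eps+\|\alpha-\tilde\alpha\|_{L^2(0,t)}=\eps+\|\bar\alpha-\tilde\alpha\|_{L^2(0,T)}\le C(\eps+\|e\|_{L^2})\le C\sqrt{\eps\delta}.
\]
By Lemma~\ref{lem:obs} on $\BB_{R+C_0}$, the left-hand side is at least $c\,t^{\nu+1/2}\delta$. This is \eqref{short} with $N=2\nu+1$.
\end{proof}

\begin{proposition}\label{prop:reg}
Assume \eqref{A}. The set $\{(y,t):0<t\le T,\ y\in K_t\}$ has a relatively open neighbourhood in $\R^d\times(0,T]$ on which $\ZZ(y,t)$ is a single point $Z_t(y)$, and on which $Z$, $u$ and $Du$ are $C^1$. For $z\in K_T$ and $t\in(0,T]$ the matrix $DX(z,t)$ is invertible, and
\begin{equation}\label{jac}
0\le\det DX(z,0)\le C\det DX(z,t).
\end{equation}
If $y=X(z,t)\in\BB_R$, then $|DX(z,t)^{-1}|+|D^2u(y,t)|\le Ct^{-N}$, where $N$ is the exponent given by Proposition~\ref{prop:short} for the radius $R+1$.
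\end{proposition}

\begin{proof}
Let $z\in K_T$, $y=X(z,t)\in\BB_R$, and let $\theta$ be a unit vector. For $\sigma\in(0,1)$ choose $z_\sigma\in\ZZ(y+\sigma\theta,t)$. By \eqref{short}, as $\sigma\to0$ the quotients $(z_\sigma-z)/\sigma$ have a limit point $\zeta$ with $|\zeta|\le Ct^{-N}$. Since $X(z_\sigma,t)=y+\sigma\theta$, we get $DX(z,t)\zeta=\theta$. This proves the invertibility and the bound on the inverse.

Thus $(\tilde z,s)\mapsto(X(\tilde z,s),s)$ is a $C^1$ diffeomorphism between relative neighbourhoods of $(z,t)$ and $(y,t)$. Denote its inverse by $(\tilde y,s)\mapsto(Z_s(\tilde y),s)$. We have $\ZZ(y,t)=\{z\}$, and $\ZZ$ is locally bounded with closed graph. So, for $(\tilde y,s)$ close to $(y,t)$, every point of $\ZZ(\tilde y,s)$ is close to $z$ and therefore equals $Z_s(\tilde y)$. Hence $u(\cdot,s)=S(Z_s,s)$ and, by \eqref{dS}, $Du(\cdot,s)=Q(Z_s,s)$. Both are $C^1$, and $D^2u=DQ\,(DX)^{-1}$.

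Near $(z,t)$ we then have $\partial_sX=-(BB^TDu)(X,s)$, and Liouville's formula gives
\[
\partial_s\det DX=-\diver(BB^TDu)\det DX.
\]
On $(0,T]$ the function $\det DX(z,\cdot)$ does not vanish, and it equals $1$ at $T$, so it is positive. Moreover $\diver(BB^TDu)\le C$, because $Du$ is bounded and $D^2u\le2\Lambda I$. Thus $e^{Cs}\det DX(z,s)$ is nondecreasing, and \eqref{jac} follows.
\end{proof}

\subsection{Trajectories which end near the vacuum}

Assumption \eqref{A} is not needed in this subsection. Fix $R$ and put $\omega=\omega_{R+4C_0+1}$. This function is nondecreasing and subadditive, so $\omega(Lr)\le2L\omega(r)$ for $L\ge1$. The pair $(DX,DQ)$ solves the linearization of \eqref{ham} with terminal value $(I,D^2g(z))$. Hence \eqref{bounds}, \eqref{bilip} and Gronwall's lemma give
\begin{equation}\label{mod}
|D(X,Q)(z,s)-D(X,Q)(\tilde z,s)|\le C\omega(|z-\tilde z|)\qquad\text{for }z,\tilde z\in\BB_{R+3C_0+1}.
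\end{equation}

\begin{proposition}\label{prop:layer}
For $r>0$ let $\mathcal N_r$ be the set of $x\in\BB_R$ such that $\dist(z,\R^d\setminus K_T)<r$ for some $z\in\ZZ(x,0)$. Then $|\mathcal N_r|\le C\omega(r)$.
\end{proposition}

\begin{proof}
The set $\mathcal N_r$ is $\sigma$-compact, hence measurable. We may assume that $\eps:=\omega(r)$ is smaller than a fixed constant, and in particular that $r\le\eps\le1$. In this proof $X,Q,S,u$ are evaluated at time $0$.

\emph{Step 1: a competitor.} Let $x\in\mathcal N_r$. Choose $z\in\ZZ(x,0)$ and $|h|<r$ with $z+h\notin K_T$. By Lemma~\ref{lem:basic} there is $v\ne0$ such that
\begin{equation}\label{comp}
X(z+h+v)=X(z+h),\qquad S(z+h+v)<S(z+h).
\end{equation}
By \eqref{bounds}, $|v|\le2C_0$. So the segments $[z,z+v]$ and $[z+h,z+h+v]$ lie in the ball where \eqref{mod} holds.

\emph{Step 2: translation by $-h$.} Define
\[
\Delta(\zeta)=S(\zeta+v)-S(\zeta)-Q(\zeta+v)\cdot\big(X(\zeta+v)-X(\zeta)\big).
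\]
By \eqref{dS},
\[
\Delta(\zeta)=-\int_0^1\!\!\int_\sigma^1 DQ(\zeta+\tau v)v\cdot DX(\zeta+\sigma v)v\,d\tau\,d\sigma,
\]
and of course $X(\zeta+v)-X(\zeta)=\int_0^1DX(\zeta+\sigma v)v\,d\sigma$. At $\zeta=z+h$ the first quantity is negative and the second is zero, by \eqref{comp}. Comparing with $\zeta=z$ by means of \eqref{mod}, we obtain
\begin{equation}\label{near}
\Delta(z)\le C\eps|v|^2,\qquad|X(z+v)-x|\le C\eps|v|.
\end{equation}
For small $\eps$, the second inequality and \eqref{bilip} give an index $i$ such that $|Q_i(z+v)-Q_i(z)|\ge c_1|v|$.

\emph{Step 3: a large second difference.} We apply \eqref{parab} at $z+v$ and at $z$. Since $S(z)=u(x)$, \eqref{near} gives, for all $\theta\in\R^d$,
\begin{align*}
u(x+\theta)&\le u(x)+Q(z+v)\cdot\theta+2\Lambda|\theta|^2+C_1\eps|v|^2,\\
u(x-\theta)&\le u(x)-Q(z)\cdot\theta+\Lambda|\theta|^2.
\end{align*}
Let $\ell=2C_1\eps|v|/c_1$. Take $\theta=\pm\ell e_i$, with the sign for which $(Q(z)-Q(z+v))\cdot\theta\ge c_1|v|\ell$. If $\eps$ is small, then $0<\ell\le1$ and the sum of the two inequalities yields
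\begin{equation}\label{second}
2u(x)-u(x+\ell e_i)-u(x-\ell e_i)\ge\Big(\frac{c_1^2}{4C_1\eps}-3\Lambda\Big)\ell^2\ge\frac{c_2}{\eps}\,\ell^2.
\end{equation}

\emph{Step 4: the maximal inequality.} Let $w$ be the restriction of $u$ to a line parallel to $e_i$, as a function of $x_i$. It is Lipschitz continuous and semiconcave, so the measure $\mu=|w''|$ has mass at most $C$ on $[-R-1,R+1]$, uniformly with respect to the line. Moreover
\[
2w(s)-w(s+\ell)-w(s-\ell)\le\ell\,\mu((s-\ell,s+\ell)).
\]
At a point of $\BB_R$ where \eqref{second} holds for some $\ell\in(0,1]$, the Hardy--Littlewood maximal function of the restriction of $\mu$ to $[-R-1,R+1]$ is therefore at least $c_2/(2\eps)$. By the weak $(1,1)$ inequality, these points have length at most $C\eps$ on each line. We conclude by Fubini's theorem, summing over $i$.
\end{proof}

\section{The continuity equation}\label{sec:CE}

We now assume (H4) and consider
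\begin{equation}\label{CE}
\partial_tm-\diver(m\,BB^TDu)=0\quad\text{in }\R^d\times(0,T),\qquad m(0)=m_0,
\end{equation}
where $u$ solves \eqref{HJ}. By Lemma~\ref{lem:basic}, $\ZZ(x,0)$ is a single point $z(x)$ for a.e.\ $x$, and $z(\cdot)$ is continuous on the set of such points. We set $\Phi(x,t)=X(z(x),t)$. The next lemma follows the argument of \cite{CH,MMMT2}.

\begin{lemma}\label{lem:super}
A curve $m\in C([0,T],\PP)\cap L^\infty(\R^d\times[0,T])$ solves \eqref{CE} in the sense of distributions if and only if $m(t)=\Phi(\cdot,t)\sharp m_0$ for all $t$.
\end{lemma}

\begin{proof}
Let $m$ be a solution. The drift is bounded, so the superposition principle \cite[Thm.~8.2.1]{AGS} provides a probability measure on curves which has time marginals $m(t)$ and is concentrated on absolutely continuous solutions of $\gamma'=-(BB^TDu)(\gamma,s)$. Since $m$ is bounded, for almost every curve $u$ is differentiable and satisfies \eqref{HJ} at $(\gamma(s),s)$ for a.e.\ $s$. With $\alpha=-(B^TDu)(\gamma,s)$ we get
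\[
\frac d{ds}u(\gamma(s),s)=-\tfrac12|\alpha(s)|^2-f(\gamma(s),s).
\]
Thus almost every curve is optimal, and so it coincides with $\Phi(\gamma(0),\cdot)$.

Conversely, suppose that $\Phi(\cdot,t)\sharp m_0$ is bounded. Restrictions of optimal trajectories are optimal. Hence Point 3 of Lemma~\ref{lem:basic} gives $\partial_s\Phi=-(BB^TDu)(\Phi,s)$ for $m_0\,dx\,ds$-a.e.\ $(x,s)$, and \eqref{CE} follows from the chain rule.
\end{proof}

For the rest of the section we assume that \emph{either \eqref{A} holds and $t\in(0,T]$, or $t=T$}. In the second case $Z_T$ is the identity. Near $K_t$ we define
\[
\Psi_t=X(Z_t(\cdot),0),\qquad\rho_t=|\det D\Psi_t|.
\]
Let $\supp m_0\subset\BB_{R-1}$, set $R_1=R+2C_0+1$, and let $\omega$ be as in \eqref{mod}. There is $L=Ct^{-N}\ge1$ such that
\begin{equation}\label{L}
|Z_t(y)-\tilde z|\le L|y-\tilde y|,\qquad|DX(Z_t(y),t)^{-1}|\le L,\qquad\rho_t(y)\le C
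\end{equation}
whenever $y\in K_t\cap\BB_{R_1}$, $\tilde y\in\BB_{R_1}$ and $\tilde z\in\ZZ(\tilde y,t)$. This is trivial for $t=T$, and follows from Propositions~\ref{prop:short} and~\ref{prop:reg} under \eqref{A}. For $y,\tilde y\in K_t\cap\BB_{R_1}$ we deduce, with $C_2\ge1$,
\begin{equation}\label{rho}
|\Psi_t(y)-\Psi_t(\tilde y)|\le C_2L|y-\tilde y|,\qquad|\rho_t(y)-\rho_t(\tilde y)|\le CL^d\omega(L|y-\tilde y|).
\end{equation}
For the second inequality, put $j_s=|\det DX(\cdot,s)|$, $z=Z_t(y)$ and $\tilde z=Z_t(\tilde y)$. Then $j_t(z)\ge L^{-d}$, and we apply \eqref{mod} to
\[
\rho_t(y)-\rho_t(\tilde y)=\frac{j_0(z)-j_0(\tilde z)+\rho_t(\tilde y)\,(j_t(\tilde z)-j_t(z))}{j_t(z)}.
\]

\begin{proposition}\label{prop:m}
The measure $m(t)=\Phi(\cdot,t)\sharp m_0$ is given by \eqref{formula}, and $\|m(t)\|_\infty\le C\|m_0\|_\infty$. For all $r>0$,
\begin{gather}
\int_{\{\dist(\cdot,\R^d\setminus K_t)<r\}}m(y,t)\,dy\le CL\,\omega(r),\label{m1}\\
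\varpi(m(t),r)\le CL^{d+1}\big(\varpi(m_0,r)+\omega(r)\big).\label{m2}
\end{gather}
\end{proposition}

\begin{proof}
The set $K_t\cap\Psi_t^{-1}(x)$ equals $X(\ZZ(x,0),t)$, which is the single point $\Phi(x,t)$ for a.e.\ $x$. By the area formula, for nonnegative Borel functions $\varphi$ and $\psi$,
\begin{equation}\label{area}
\int_{K_t}\varphi(y)\,\psi(\Psi_t(y))\,\rho_t(y)\,dy=\int_{\R^d}\varphi(\Phi(x,t))\,\psi(x)\,dx.
\end{equation}
This proves \eqref{formula}, and the $L^\infty$ bound follows from \eqref{L}.

Let $E=\{y\in K_t:\Psi_t(y)\in\BB_R\}$, which is contained in $\BB_{R_1-1}$. For $r\le1$ let $E_r$ be the set of $y\in E$ with $\dist(y,\R^d\setminus K_t)<r$. Given $y\in E_r$, choose $\tilde y\notin K_t$ with $|y-\tilde y|<r$, and $\tilde z\in\ZZ(\tilde y,t)$. Then $\tilde z\notin K_T$, while $|Z_t(y)-\tilde z|<Lr$ by \eqref{L}. Hence $\Psi_t(y)\in\mathcal N_{Lr}$. By \eqref{area} and Proposition~\ref{prop:layer},
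\begin{equation}\label{Er}
\int_{E_r}\rho_t\,dy\le|\mathcal N_{Lr}|\le CL\,\omega(r).
\end{equation}
This gives \eqref{m1}, which is trivial for $r>1$.

To prove \eqref{m2}, put $\sigma=C_2Lr$. We may assume $\sigma<1$, since $\varpi(m(t),r)\le2$ and $\omega(r)\ge r$. Let $n_0$ be the standard mollification of $m_0$ at scale $\sigma$. It is supported in $\BB_R$ and bounded by $\|m_0\|_\infty$, and
\[
O(x):=\sup_{|\tilde x-x|\le\sigma}|n_0(\tilde x)-n_0(x)|\le\frac C{\sigma^d}\int_{\BB_{2\sigma}}|m_0(x+v)-m_0(x)|\,dv.
\]
Therefore $\|O\|_{L^1}+\|n_0-m_0\|_{L^1}\le C\varpi(m_0,2\sigma)\le CL\,\varpi(m_0,r)$. Let $n=(n_0\circ\Psi_t)\rho_t\mathbf 1_{K_t}$. By \eqref{area}, $\|n-m(t)\|_{L^1}=\|n_0-m_0\|_{L^1}$, so it suffices to estimate the translations of $n$.

Let $|h|<r$. The function $n\ge0$ vanishes outside $E$ and has the same integral as $n(\cdot+h)$, so
\[
\|n(\cdot+h)-n\|_{L^1}=2\int_E\big(n(y)-n(y+h)\big)_+dy.
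\]
The contribution of $E_r$ is at most $CL\omega(r)$, by \eqref{Er}. If $y\in E\setminus E_r$, then $y+h\in K_t\cap\BB_{R_1}$, and \eqref{rho} gives
\[
n(y)-n(y+h)\le O(\Psi_t(y))\,\rho_t(y)+C\|m_0\|_\infty L^d\omega(Lr).
\]
By \eqref{area}, the integral of the right-hand side over $E$ is at most $\|O\|_{L^1}+CL^{d+1}\omega(r)$. This proves \eqref{m2}.
\end{proof}

\section{Proof of the main Theorems}\label{sec:proof}

We first check that \eqref{A} holds at an equilibrium. The argument is modelled on the analyticity of particle paths in ideal fluids; see for instance \cite{CVW}.

\begin{lemma}\label{lem:time}
Assume (H1)--(H3). Let $m\in C([0,T],\PP)$, and let $X$ correspond to $f=F(\cdot,\cdot,m)$ and $g=G(\cdot,m(T))$. Suppose that $\mu=m(T)$ has compact support and that $m(t)=X(\cdot,t)\sharp\mu$ for all $t$. Then \eqref{A} holds.
\end{lemma}

\begin{proof}
Only the coupling \eqref{conv} needs a proof. In this case
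\begin{equation}\label{fX}
f(x,t)=V\Big(x,t,\int\vartheta(x-X(z,t))\,d\mu(z)\Big).
\end{equation}
Inserting \eqref{fX} into \eqref{ham}, we see that $Y(t)=(X,Q)(\cdot,t)$ solves an equation $Y'=\mathcal G(t,Y)$ in the Banach space $C(\supp\mu;\mathbb C^{2d})$. The map $\mathcal G$ is built from $H$, $V$, $\vartheta$ and their first derivatives by composition and integration against $\mu$. For $t_0\in[0,T]$ the function $Y(t_0)$ has compact real range, so $\mathcal G$ is bounded and holomorphic on a complex neighbourhood of $(t_0,Y(t_0))$. Picard iteration gives a holomorphic solution on a disc centred at $t_0$. By uniqueness it coincides with $Y$ for $t\in[0,T]$ near $t_0$. Then \eqref{fX} shows that $f$ is analytic near every point $(x,t_0)$.
\end{proof}

We shall also use the following stability property. If $m_n\to m$ in $C([0,T],\PP)$, then by (H2) the corresponding costs converge locally uniformly. So do their gradients, by the uniform $C^2$ bound. In view of \eqref{bounds},
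\begin{equation}\label{stab}
(X_n,S_n,u_n)\to(X,S,u)\quad\text{locally uniformly.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence.} Let $\supp m_0\subset\BB_{R-1}$, and let $C_3$ be a bound for $|\partial_sX|$ depending only on $d,k,M,T$. Let $\mathcal C$ be the set of $C_3$-Lipschitz curves in $\PP$ which start from $m_0$ and are supported in $\BB_{R+2C_0}$. This set is convex and compact. To $m\in\mathcal C$ we associate the curve $t\mapsto\Phi(\cdot,t)\sharp m_0$, where $\Phi$ corresponds to the costs $F(\cdot,\cdot,m)$ and $G(\cdot,m(T))$. This curve belongs to $\mathcal C$.

If $m_n\to m$, then by \eqref{stab} every limit point of $z_n(x)$ lies in $\ZZ(x,0)$. Hence $\Phi_n(x,\cdot)\to\Phi(x,\cdot)$ uniformly for a.e.\ $x$, and the map is continuous by dominated convergence. Schauder's theorem gives a fixed point $m$. It satisfies $m(t)=X(\cdot,t)\sharp m(T)$, so \eqref{A} holds by Lemma~\ref{lem:time}. By Proposition~\ref{prop:m}, $m$ is bounded. By Lemmas~\ref{lem:basic} and~\ref{lem:super}, $(u,m)$ is a solution.

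\emph{Points 1--4.} Let $(u,m)$ be any solution. By Lemmas~\ref{lem:basic} and~\ref{lem:super}, $u$ is the value function and $m(t)=\Phi(\cdot,t)\sharp m_0$. By Lemma~\ref{lem:time}, \eqref{A} holds. The claims now follow from Proposition~\ref{prop:reg}, \eqref{rho} and Proposition~\ref{prop:m}, the radius in the statement being $R+4C_0+1$.

\emph{Point 5.} Here $\omega(r)+\varpi(m_0,r)\le Cr$, so Point 4 gives $|Dm(t)|(\R^d)\le Ct^{-(d+1)N}$. The field $BB^TDu$ is $C^1$ near the support of $m$ in $\R^d\times[\tau,T]$, which is compact. Hence $\partial_tm=\diver(mBB^TDu)$ is also a finite measure on $\R^d\times(\tau,T)$.

If $m_0$ is Lipschitz continuous, \eqref{formula} and \eqref{rho} show that $m(t)=\psi\mathbf 1_{K_t}$ for a Lipschitz function $\psi\ge0$ on $\R^d$. In the open set $\{\psi>0\}$ the function $\mathbf 1_{K_t}=m(t)/\psi$ is locally $BV$ and takes two values, so $Dm(t)$ has no Cantor part there. At each point of $\{\psi=0\}$, $m(t)$ is continuous and equal to $0$. The Cantor part does not charge a level set of the approximate limit \cite[Prop.~3.92]{AFP}, so it vanishes.
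\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
We use globally subanalytic sets and maps, as is done for Hamilton--Jacobi equations in \cite{Tr}. They are those definable in the o-minimal structure $\R_{\rm an}$, and we need the following facts \cite[Sect.~2 and 4]{DM}.
\begin{itemize}
\item The class contains the restrictions of analytic functions to compact boxes and is stable under first order definitions.
\item A definable function on an open set is analytic outside a relatively closed definable set of lower dimension. Such a set is a finite union of analytic manifolds.
\item For a definable function on a box there is $n$ such that each segment parallel to a coordinate axis splits into at most $n$ points and intervals on which the function is monotone.
\end{itemize}
By Lemma~\ref{lem:time} and the analyticity of $g$, the functions $X$ and $S$ are analytic. Extend $\Psi_t$ and $\rho_t$ from $K_t$ to $\R^d$ by zero. By Point 1 of Lemma~\ref{lem:basic} and \eqref{bounds}, the functions $u$, $\Psi$ and $\rho$ of $(y,t)$ are definable on each box $(-R,R)^d\times(0,T]$. They are bounded there, by \eqref{bounds} and \eqref{jac}. Hence $\Psi$ and $\rho$ have uniformly bounded variation on all segments parallel to one of the $d+1$ axes. The same holds for $m=(m_0\circ\Psi)\rho$, because $m_0$ is bounded and Lipschitz continuous. Since $m$ has bounded support, integrating over the segments gives the two $BV$ bounds.

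Finally, $u$, $\Psi$ and $\rho$ are analytic outside a set as in the statement. If $m_0\in C^1$, then $m$ is $C^1$ outside this set, and both equations hold there pointwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
1. Lemmas~\ref{lem:basic} and~\ref{lem:super}, and Proposition~\ref{prop:m} with $t=T$, do not use \eqref{A}. The counterexample is Example~\ref{ex:flat} below.

2. Let $m_0^n$ be mollifications of $m_0$, and let $(u_n,m_n)$ be corresponding solutions. The curves $m_n$ are equi-Lipschitz and are supported in a fixed ball, so a subsequence converges to some $m$. Let $u$ be the value function associated with $m$. By \eqref{stab} we may pass to the limit in
\[
m_n(t)=X_n(\cdot,t)\sharp m_n(T),\qquad\int\big[S_n(z,0)-u_n(X_n(z,0),0)\big]\,dm_n(T)(z)=0.
\]
The limit integrand is nonnegative and vanishes exactly on $K_T$. Hence $m(t)=X(\cdot,t)\sharp m(T)$ and $\supp m(T)\subset K_T$. Lemma~\ref{lem:time} and Proposition~\ref{prop:reg} now give Point 1 of Theorem~\ref{thm:main}. They also show that, for $z\in K_T$ and $\tau>0$, $X(z,\cdot)$ is the unique solution of \eqref{flow} on $[\tau,T]$ which starts from $X(z,\tau)$. This yields equation (ii) and the representation from time $\tau$. The points where the semiconcave function $u(\cdot,0)$ is not differentiable are covered by countably many Lipschitz hypersurfaces \cite[Sect.~4.1]{CS}. So the last assertion follows from Point 3 of Lemma~\ref{lem:basic}.
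\end{proof}

\appendix
\section{Appendix: sharpness of the results}

In all the examples $F=0$, and $G=g$ does not depend on the measure.

\subsection{The one-dimensional case}

Let $d=k=1$, $B=1$, $T=1$, and let $m_0\in C_c^\infty(\R)$ with $m_0(0)>0$. Then $X(z,t)=z+(1-t)g'(z)$, and $K_1$ is the set where $z^2/2+g(z)$ touches its convex envelope. With $a=1+g''$, formula \eqref{formula} reads
\begin{equation}\label{1d}
m(X(z,t),t)=m_0(X(z,0))\,\frac{a(z)}{t+(1-t)a(z)},\qquad z\in K_1.
\end{equation}

\begin{example}[Jumps]
For $g(z)=2\cos z$, the function $z^2/2+g$ has exactly two global minimum points $\pm z_*$, where $z_*=2\sin z_*\in(\pi/2,2)$ and $a(z_*)>0$. Near $[-z_*,z_*]$ the set $K_1$ is $\{|z|\ge z_*\}$. So, for every $t>0$, $m(t)$ vanishes on $(-tz_*,tz_*)$ and jumps at $\pm tz_*$. It is neither continuous nor in $W^{1,1}$, and the order $r$ in Point 3 of Theorem~\ref{thm:main} is attained.
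\end{example}

\begin{example}[The terminal cost]
Let $g(z)=-\frac14\sum_{n\ge1}8^{-n}\cos(2^nz)$. Then $g\in C^{2,\theta}$ for all $\theta<1$, and $a\ge3/4$, so $K_1=\R$. The Weierstrass function $a$ is nowhere differentiable \cite{Ha}, so it has infinite variation on every interval. By \eqref{1d}, $m(t)\notin BV(\R)$ for all $t>0$.

Next, take an even $g\in C_c^\infty(\R)$ such that $a\ge0$ and $a(z)=e^{-1/z^2}\sin^2(1/z)$ near $0$. Again $K_1=\R$. As $t\to0$, the quotient in \eqref{1d} stays equal to $0$ at the infinitely many zeros of $a$ and tends to $1$ between them. Thus $\|m(t)\|_{BV}\to\infty$, and Theorem~\ref{thm:an} fails for $C^\infty$ terminal costs.
\end{example}

\subsection{The Grushin case}

Let $d=k=2$, $T=4$ and $B=\mathrm{diag}(1,h(x_1))$. Here $h$ is smooth with bounded derivatives, $|h|\le1/2$, and $h>0$ on $(0,1)$. Let $\varphi$ be smooth and convex. For $|p|\le1$ define
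\[
v(x_1,p)=\sqrt{1-h(x_1)^2p^2},\qquad W(x_1,p)=\varphi(p)-\int_0^{x_1}v(s,p)\,ds,
\]
\[
w_p(x,t)=\frac t2+px_2+W(x_1,p),\qquad w=\min_{|p|\le1}w_p.
\]
Then $\sqrt3/2\le v\le1$, and
\[
\partial_p^2W=\varphi''(p)+\sigma(x_1,p),\qquad\sigma(x_1,p)=\int_0^{x_1}\frac{h(s)^2}{v(s,p)^3}\,ds.
\]
Each $w_p$ solves $-\partial_tw_p+H(x,Dw_p)=0$. Hence every trajectory satisfies
\begin{equation}\label{calib}
w_p(\gamma(0),0)\le\int_0^T\tfrac12|\alpha|^2ds+w_p(\gamma(T),T),
\end{equation}
with equality along the curves
\begin{equation}\label{curves}
x_1'=v(x_1,p),\qquad x_2=-\partial_pW(x_1,p),
\end{equation}
which satisfy $x_2'=-h(x_1)^2p$. Consider those with $|p|\le1/2$ and $x_1(0)\in I$, where $I=[0,1]$, or $I=[-1,0]$ if $h$ vanishes on $(-\infty,0]$. Along them $W(x_1,\cdot)$ is convex, so $w=w_p$. Their endpoints form a compact subset of the open set $U=\{(x_1,-\partial_pW(x_1,p)):x_1>0,\ |p|<1\}$. On $U$ the function $w(\cdot,T)$ is smooth, because $\partial_p^2W>0$.

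Choose $\chi\in C_c^\infty(U)$, with $0\le\chi\le1$ and $\chi=1$ at these endpoints. Set $g=\chi w(\cdot,T)+(1-\chi)\bar C$, where the constant $\bar C$ exceeds $w(\cdot,T)$ on $\supp\chi$ and $w(\cdot,0)$ at the starting points. Then $g\ge\min\{w(\cdot,T),\bar C\}$. By \eqref{calib}, any control from such a starting point $x$ costs at least $w(x,0)$. Hence the selected curves \eqref{curves} are optimal, and $u=w$ along them.

\begin{example}[The exponent $N$]
Let $h=\frac12\sin^jx_1$ with an integer $j\ge0$, and let $\varphi=0$ and $I=[0,1]$. Choose $m_0$ positive on the set of starting points. Then (H1)--(H4) hold. For small $t>0$ the point $(t,0)$ lies in $\supp m(t)$, and
\[
\partial_{x_2}u\big((t,-\partial_pW(t,p)),t\big)=p\qquad\text{for }|p|<1/2.
\]
Therefore $\partial^2_{x_2}u((t,0),t)=-1/\sigma(t,0)$, which is of order $t^{-(2j+1)}$. So $N\ge2j+1$ in Theorem~\ref{thm:main}. For $j=0$ this shows that the exponent $N=1$ of case (H3)-(b) is optimal in Point 1.
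\end{example}

\begin{example}[Analyticity is needed]\label{ex:flat}
Let $h=\frac12e^{-1/x_1}$ for $x_1>0$ and $h=0$ otherwise, and let $I=[-1,0]$. Take
\[
\varphi''(p)=e^{-1/p^2}\sin^2(1/p^2),\qquad\varphi'(0)=0.
\]
The starting points fill the rectangle $[-1,0]\times[-b,b]$, where $b=\varphi'(1/2)>0$. Let $m_0$ be smooth, supported in this rectangle, and equal to a constant $c_0>0$ near $(-1/2,0)$.

We compute $m(t)=\Phi(\cdot,t)\sharp m_0$. In $\{x_1\le0\}$ it is a translate of $m_0$. For $x_1>0$, the player who is at $(x_1,-\partial_pW(x_1,p))$ at time $t$ started from
\[
x^0=\Big(\int_0^{x_1}\frac{ds}{v(s,p)}-t,\ -\varphi'(p)\Big).
\]
Comparing the Jacobians with respect to $(x_1,p)$, we find that the density at that point is
\[
\frac{m_0(x^0)}{v(x_1,p)}\cdot\frac{\varphi''(p)}{\varphi''(p)+\sigma(x_1,p)}.
\]
Thus $m$ is bounded, and by Lemmas~\ref{lem:basic} and~\ref{lem:super} the pair $(u,m)$ is the unique solution of \eqref{MFG}.

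Take $t=1/2$. For small $x_1>0$ and small $p>0$ we have $m_0(x^0)=c_0$ and $\sigma\le e^{-2/x_1}$. The density is continuous in this region. It vanishes when $p^{-2}=n\pi$, and it is at least $c_0/2$ when $p^{-2}=(n+\frac12)\pi\le2/x_1$. Since $p\mapsto\partial_pW(x_1,p)$ is increasing, the variation of $m(1/2)$ on the vertical line through $(x_1,0)$ is at least $c/x_1$ for all small $x_1>0$. This is not integrable in $x_1$, so $m(1/2)\notin BV(\R^2)$. Nevertheless $m_0$ is smooth and, by Proposition~\ref{prop:m}, $m(T)\in BV(\R^2)$.
\end{example}

\begin{thebibliography}{99}
\bibitem{AMMT} Y.~Achdou, P.~Mannucci, C.~Marchi, N.~Tchou, \emph{Deterministic mean field games with control on the acceleration}, NoDEA 27 (2020); arXiv:1908.03330.
\bibitem{AFP} L.~Ambrosio, N.~Fusco, D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
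\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, 2005.
\bibitem{BR} Z.~Badreddine, L.~Rifford, \emph{Measure contraction properties for two-step analytic sub-Riemannian structures and Lipschitz Carnot groups}, arXiv:1712.09900.
\bibitem{BCD} M.~Bardi, I.~Capuzzo Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.
\bibitem{BN} A.~Bressan, K.~T.~Nguyen, \emph{Generic properties of first order mean field games}, arXiv:2210.14643.
\bibitem{CS} P.~Cannarsa, C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{C} P.~Cardaliaguet, \emph{Notes on Mean Field Games} (from P.-L.~Lions' lectures at Coll\`ege de France), 2013.
\bibitem{CH} P.~Cardaliaguet, S.~Hadikhanloo, \emph{Learning in mean field games: the fictitious play}, ESAIM Control Optim. Calc. Var. 23 (2017), 569--591.
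\bibitem{CMP} P.~Cardaliaguet, S.~Munoz, A.~Porretta, \emph{Free boundary regularity and support propagation in mean field games and optimal transport}, arXiv:2308.00314.
\bibitem{CDM} G.~Carlier, A.~Delalande, Q.~M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, Found. Comput. Math., published online 2024.
\bibitem{CCS} E.~Carlini, V.~Coscetti, F.~J.~Silva, \emph{First-order mean field games with time-measurable and $C^{1,1}$ Hamiltonians: analysis and approximation}, arXiv:2610.28335.
\bibitem{CVW} P.~Constantin, V.~Vicol, J.~Wu, \emph{Analyticity of Lagrangian trajectories for well posed inviscid incompressible fluid models}, Adv. Math. 285 (2015), 352--393.
\bibitem{DM} L.~van den Dries, C.~Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996), 497--540.
\bibitem{GS} J.~Gianatti, F.~J.~Silva, \emph{Approximation of deterministic mean field games with control-affine dynamics}, arXiv:2212.09854.
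\bibitem{GM} P.~J.~Graber, A.~R.~M\'esz\'aros, \emph{Sobolev regularity for first order Mean Field Games}, arXiv:1708.06190.
\bibitem{Ha} G.~H.~Hardy, \emph{Weierstrass's non-differentiable function}, Trans. Amer. Math. Soc. 17 (1916), 301--325.
\bibitem{HMC} M.~Huang, R.~P.~Malham\'e, P.~E.~Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--251.
\bibitem{LL} J.-M.~Lasry, P.-L.~Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.
\bibitem{MMMT1} P.~Mannucci, C.~Marchi, C.~Mariconda, N.~Tchou, \emph{A note on non-coercive first order Mean Field Games with analytic data}, arXiv:1805.01147.
\bibitem{MMMT2} P.~Mannucci, C.~Marchi, C.~Mariconda, N.~Tchou, \emph{Non-coercive first order Mean Field Games}, J. Differential Equations 269 (2020); arXiv:1811.12710.
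\bibitem{MMT} P.~Mannucci, C.~Marchi, N.~Tchou, \emph{Non coercive unbounded first order Mean Field Games: the Heisenberg example}, J. Differential Equations 309 (2022); arXiv:2112.15332.
\bibitem{Ma} J.~N.~Mather, \emph{Action minimizing invariant measures for positive definite Lagrangian systems}, Math. Z. 207 (1991), 169--207.
\bibitem{Tr} E.~Tr\'elat, \emph{Global subanalytic solutions of Hamilton--Jacobi type equations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 23 (2006), 363--387.
\end{thebibliography}

\end{document}
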